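# How Much Faster Does Multiplication Fit n-grams? Tight Bounds for Infinitely Wide Additive ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Using Neural Tangent Kernels (NTKs), Sun, Li and Lu (2023) argued that convolution and self-attention struggle with n-grams, whereas multiplication captures them. We determine the size of this gap at infinite width. We consider all networks built from Gaussian embeddings and matrices, at most $L$ successive ReLU layers, and sums with fixed non-negative coefficients. The wiring is arbitrary, and weights may be shared. With kernels normalized to unit diagonal, we compare the time needed to fit $m$ distinct labeled n-grams with the time needed by the multiplicative kernel. For $4\le m\le 2^n$ and a vocabulary of at least $2n$ tokens, the best achievable worst-case ratio is
$$\Theta\left(1+\frac{\sqrt{n\log\log m}}{L}\right).$$
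The lower bound holds on corpora of repeated negation, and a plain stacked CNN attains it. Depth of order $\sqrt{n\log\log m}$ is therefore necessary and sufficient, within this class, to match multiplication up to a constant. If the CNN uses GeLU, SiLU or tanh instead, its ratio at fixed depth is $\Omega(n^2)$ already on four instances.

## 1 Introduction

The meaning of a phrase often differs from the sum of the meanings of its tokens, so it matters which neural modules can treat an n-gram as a unit. One line of work probes trained models for such features (Jacovi et al., 2018). Another derives the features from the learning dynamics.

Sun et al. (2023) take the second route. They compute the NTKs of a multi-layer perceptron (MLP), a convolutional network (CNN), a self-attention model (SA), a linear recurrent network (L-RNN) and a matrix-vector model (MV). They find that the MV kernel counts shared bigrams, and they read the CNN and SA kernels as mainly counting shared tokens. They leave deep combinations of these modules open.

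We ask how far this separation extends. Could a well-designed combination of the four non-multiplicative modules fit n-grams as quickly as the MV model? Our contributions, all at infinite width, are as follows.

- **A lower bound for every wiring.** For $2\le k\le n$, every depth-$L$ ReLU network with fixed non-negative mixing coefficients is slower than the MV kernel by a factor $\Omega(\sqrt{n\log k}/L)$ on some corpus of $2^k$ n-grams over $2n$ tokens.
- **A matching construction.** One convolution followed by position-wise ReLU layers is slower by a factor $O(1+\sqrt{n\log k}/L)$ on every corpus of at most $2^k$ distinct n-grams.
- **The role of the activation.** With GeLU, SiLU or tanh, the worst-case factor for this CNN is $\Omega(n^k)$ when $k$ and $L$ are fixed.

## 2 Related Work

**Features of infinite-width models.** The kernel recursions are due to Cho and Saul (2009), Jacot et al. (2018), Arora et al. (2019) and Yang (2020). Their interpretation as branching processes appears in Daniely et al. (2017) and Liang and Tran-Bach (2022). Yang and Salman (2019) express kernel eigenvalues on the Boolean cube as finite differences. Closest in subject, Lippl and Stachenfeld (2025) decompose kernels on categorical inputs into conjunctions. They show that the full conjunction dominates the non-constant part of a random ReLU representation as depth tends to infinity. We use the same kind of decomposition, find the depth that the NTK needs, and optimize over architectures.

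**Smallest eigenvalues of NTKs.** Oymak and Soltanolkotabi (2020) and Karhadkar et al. (2024) give lower bounds for separated data. For $m$ points with angular separation $\theta$, Song (2026) obtains order $\theta/\sqrt{\log m}$ for the one-layer ReLU derivative kernel, with a matching example (see the account in Becchetti et al., 2026). On n-grams this gives $1/\sqrt{n\log m}$. We replace $\log m$ by $\log\log m$ for such data. At $m=2^n$, this improves $1/n$ to the optimal $1/\sqrt{n\log n}$. Panigrahi et al. (2020) showed, in other settings, that smooth activations can give much smaller eigenvalues than non-smooth ones.

## 3 Analysis

An instance is an n-gram $x=(e_1,\dots,e_n)$ with $n\ge2$, over a vocabulary of at least $2n$ tokens. A *corpus* $\mathcal D$ is a set of distinct instances with labels $y_x\in\{-1,+1\}$.

**Model Description.** An *additive ReLU network* is a finite sequence of nodes in $\mathbb R^d$. Each node is one of the following, where $h,h_j$ are earlier nodes and $\phi=\sqrt2\,\mathrm{ReLU}$:

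- an embedding $W^e\mathbf e_i$, where $\mathbf e_i$ is the one-hot vector of the $i$-th token;
- a bias vector;
- a linear node $Wh/\sqrt d$;
- a ReLU node $W\phi(h)/\sqrt d$;
- a sum $\sum_j\alpha_jh_j$ with constants $\alpha_j\ge0$, not all zero.

Each parameter has independent centered Gaussian entries, with its own variance $\sigma^2>0$ and learning rate $\eta\ge0$. Nodes of the same type may share a parameter. The label score is one coordinate of a sum of linear or ReLU nodes whose matrices are used only for this readout. The *depth* is the largest number of ReLU nodes on a directed path.

This class allows residual connections, dilation, pooling and recurrence. It contains the MLP, CNN and L-RNN of Sun et al. It contains their SA module when the attention weights are treated as constants, as in their derivation of its kernel.

**Infinite-Width.** Define
$$\kappa'(z)=\frac12+\frac{\arcsin z}{\pi},\qquad \kappa(z)=\frac1\pi+\int_0^z\kappa'(t)\,dt.$$
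A node evaluated on $x$ and a node evaluated on $x'$ have a limiting covariance $\Sigma$ and a tangent kernel $\Theta$. Both are bilinear in sum nodes. For other nodes, both vanish unless the two nodes use the same parameter, in which case they are given below.

| Nodes | $\Sigma$ | $\Theta$ |
|---|---|---|
| embeddings at $i,j$ | $\sigma^2\mathbf 1[e_i=e'_j]$ | $\eta\mathbf 1[e_i=e'_j]$ |
| biases | $\sigma^2$ | $\eta$ |
| linear, with inputs $h,h'$ | $\sigma^2\Sigma_{hh'}$ | $\eta\Sigma_{hh'}+\sigma^2\Theta_{hh'}$ |
| ReLU, with inputs $h,h'$ | $\sigma^2\gamma\,\kappa(\Sigma_{hh'}/\gamma)$ | $\eta\gamma\,\kappa(\Sigma_{hh'}/\gamma)+\sigma^2\kappa'(\Sigma_{hh'}/\gamma)\Theta_{hh'}$ |

Here $\gamma^2=\Sigma_{hh}(x,x)\Sigma_{h'h'}(x',x')$. This is the standard NTK recursion (Arora et al., 2019; Yang, 2020), and our results concern the kernel it defines. We assume that the output kernel is non-zero. We divide it by its largest diagonal entry on $\mathcal D$ and call the result $K$. This removes the freedom to speed up training by rescaling. The diagonal is constant on all corpora and networks used in the proofs.

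**Learning Dynamics.** With $g$ the sigmoid function, the label scores start at zero and follow gradient flow on the mean logistic loss:
$$\dot s(x)=\frac1{|\mathcal D|}\sum_{x'\in\mathcal D}g(-y_{x'}s(x'))\,y_{x'}K(x,x').$$
On bigrams, the normalized MV kernel is $\mathbf 1[x=x']$ (Sun et al., Lemma 4.7). We use this kernel as the reference for every $n$. It corresponds to the element-wise product of $n$ independently projected embeddings.

The *slowdown* of a network on $\mathcal D$ is the time its loss takes to reach $1/4$, divided by the same time for the MV kernel.

**Lemma 3.1.** *If the label vector satisfies $Ky=\lambda y$, the slowdown is exactly $1/\lambda$. If $K\succeq\lambda I$, it is at most $6/\lambda$ for every labeling.*

## 4 Interpreting Additive Models

Proofs for Sections 3 and 4 are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $c,C$ for positive absolute constants. Fix $2n$ distinct tokens $a_i,b_i$, and let $\mathcal X=\prod_i\{a_i,b_i\}$. For $A\subseteq[n]$, the *negation corpus* $\mathcal D_A$ consists of the $2^{|A|}$ instances in $\mathcal X$ that have $a_i$ at every position outside $A$. The label is $-1$ exactly when an odd number of the tokens $b_i$ occur. Each $b_i$ therefore reverses the polarity.

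### 4.1 Arbitrary Architectures

**Lemma 4.1.** *For every additive ReLU network of depth at most $L$, where $L\ge1$, there is a random set $S\subseteq[n]$ such that*
$$K(x,x')=\Pr(e_i=e'_i\text{ for all }i\in S)\qquad(x,x'\in\mathcal X).$$
*For $2\le k\le n$ and an independent, uniformly random $k$-element set $A\subseteq[n]$,*
$$\Pr(A\subseteq S)\le\frac{272\,L}{\sqrt{n\log k}}.$$

The set $S$ lists the positions that a random feature inspects. Informally, each ReLU derivative makes more than $j$ draws of a position with probability about $j^{-1/2}$. Collecting $k$ specified positions by independent uniform draws takes about $n\log k$ draws. The main work is to show that no wiring can coordinate the draws so as to gain more than a constant factor.

**Theorem 4.2.** *Let $2\le k\le n$ and $L\ge1$. Every additive ReLU network of depth at most $L$ has a negation corpus of $2^k$ instances on which its slowdown is at least*
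$$\max\left\{1,\frac{\sqrt{n\log k}}{272\,L}\right\}.$$

### 4.2 CNN

The *stacked CNN* of depth $L$ is
$$h_1=\frac1{\sqrt{nd}}\sum_{i=1}^nW_i^cW^e\mathbf e_i,\qquad h_{l+1}=\frac{W_l\phi(h_l)}{\sqrt d}\quad(1\le l\le L),$$
with unit variances and learning rates. Its score is a coordinate of $h_{L+1}$. For $L=1$ this is, up to scaling, the window score of Sun et al. with equal variances.

Let $z(x,x')=\frac1n\sum_i\mathbf 1[e_i=e'_i]$, and let $\kappa_l$ be the $l$-fold iterate of $\kappa$, with $\kappa_0(z)=z$. The kernel of $h_l$ satisfies
$$\Theta_1=2z,\qquad\Theta_{l+1}=\kappa_l(z)+\kappa'(\kappa_{l-1}(z))\,\Theta_l.\tag{1}$$

**Lemma 4.3.** *Let $m\ge4$ and $k=\min\{n,\lfloor\log_2m\rfloor\}$. Let $M\ge4n\sum_{h=1}^k1/h$ be an integer. On any set of at most $m$ distinct n-grams, and for $0\le l\le\sqrt M/100$,*
$$\big[\kappa'(\kappa_l(z(x,x')))\big]_{x,x'}\succeq\frac c{\sqrt M}\,I.$$

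The usual argument keeps the powers $z^p$ that are diagonally dominant, which can require $p$ of order $n\log m$. We use the fact that $z$ takes only the values $1-h/n$. A signed combination of powers of order $n\log k$ can cancel the $k$ largest off-diagonal values exactly.

**Theorem 4.4.** *Let $m\ge4$, $L\ge1$ and $k=\min\{n,\lfloor\log_2m\rfloor\}$. On every corpus of at most $m$ instances, the stacked CNN of depth $L$ satisfies*
$$K\succeq c\min\left\{1,\frac L{\sqrt{n\log k}}\right\}I.$$
*Its slowdown is at most $C(1+\sqrt{n\log k}/L)$.*

Theorems 4.2 and 4.4 match up to absolute constants for all $n$, $m$ and $L$. For $m\le2^n$ they give the formula in the abstract. For larger corpora, the optimum remains $\Theta(1+\sqrt{n\log n}/L)$, whatever the vocabulary size.

## 5 Examples

**Negation.** The CNN kernel depends on matches at the *same position*, because the matrices $W_i^c$ are independent. This corrects Lemma 4.3 of Sun et al., whose nonlinear terms count shared tokens regardless of position. With their general variances, the recursion gives the window kernel
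$$\frac n2\left[\sigma_e^2\sigma_w^2\,\kappa(z)+\sigma_v^2(\sigma_e^2+\sigma_w^2)\,z\kappa'(z)\right].$$
They suggest that a large readout variance $\sigma_v^2$ makes this model essentially additive over tokens. As $\sigma_v\to\infty$, the normalized kernel tends to $z\kappa'(z)$. On the negation corpus {*very*, *not*} × {*good*, *bad*}, the labels then have eigenvalue $1-\kappa'(1/2)=1/3$. In this limit, the CNN fits negation in exactly three times the MV time.

**Smooth Activations.** The following is proved in Appendix B.

**Proposition 5.1.** *Replace $\phi$ in the stacked CNN by GeLU, SiLU or tanh. Fix $L\ge1$ and $k\ge2$. For all $n\ge k$, the slowdown on a negation corpus of size $2^k$ is at least $c_{\phi,L,k}\,n^k$, where $c_{\phi,L,k}>0$.*

| Model | Worst-case slowdown on $2^k$ instances, $2\le k\le n$ |
|---|---|
| MV | $1$ |
| Any additive ReLU network of depth at most $L$ | $\Omega(1+\sqrt{n\log k}/L)$ |
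| Stacked ReLU CNN | $\Theta(1+\sqrt{n\log k}/L)$ |
| Stacked GeLU, SiLU or tanh CNN | $\Omega(n^k)$ for fixed $k,L$ |

### 5.1 Discussion

Sun et al. recommend smooth activations because ReLU induces a feature bias. The table shows a cost of that replacement in the kernel regime: on four instances, the slowdown rises from order $\sqrt n$ to at least order $n^2$.

Theorem 4.4 also applies to longer texts whose scores are sums over unpadded windows. If $P$ is the matrix of window counts, the two kernels are $PKP^\top$ and $PP^\top$. The inequality $K\succeq\lambda I$ gives $PKP^\top\succeq\lambda PP^\top$, with $m$ the number of distinct windows.

## 6 Conclusions

In the kernel regime, the advantage of multiplication over additive ReLU networks can be determined up to a constant. Depth reduces it linearly, and corpus size enters only through an iterated logarithm. Residual connections, pooling, recurrence and fixed attention cannot improve the worst case of a plain CNN by more than a constant factor.

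## Limitations

The results concern infinite-width training time from zero scores. They do not address finite width or generalization to unseen n-grams, so they do not contradict the negation experiments of Sun et al. The lower bound excludes input-dependent attention, multiplicative gates and negative mixing coefficients. We have not optimized the constants, and Theorem 4.2 is informative only for long n-grams.

## Appendix A. Proofs for the Infinite-width Models

The series $\kappa$ and $\kappa'$ have non-negative coefficients and equal $1$ at $z=1$. They are therefore the generating functions of integer random variables $N$ and $N^*$, with
$$\Pr(N=0)=\tfrac1\pi,\quad\Pr(N=1)=\tfrac12,\quad\mathbb EN=1,\quad\Pr(N^*=j-1)=j\Pr(N=j).$$
We write $[z^p]f$ for the coefficient of $z^p$ in $f$. The inequality $\arccos z\le\frac\pi2\sqrt{1-z}$ and the arcsine series give
$$1-\kappa'(z)\le\tfrac12\sqrt{1-z}\quad(0\le z\le1),\qquad [z^p]\kappa'\ge cp^{-3/2}\quad(p\text{ odd}).\tag{2}$$

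### A.1 Learning Dynamics

*Proof of Lemma 3.1.* Let $\xi'=g(-\xi)$ with $\xi(0)=0$, so that $\xi(\tau)+e^{\xi(\tau)}-1=\tau$. If $Ky=\lambda y$, the dynamics are solved by $s=y\,\xi(\lambda t/|\mathcal D|)$. The loss reaches $1/4$ at $t=\tau_0|\mathcal D|/\lambda$, where $\tau_0=3.77\ldots$, and never if $\lambda=0$. The MV kernel is the case $\lambda=1$.

Now suppose $K\succeq\lambda I$ with $\lambda>0$. Then $s=K^{1/2}\theta$, where $\theta$ follows gradient flow from zero on the convex loss $\mathcal L(\theta)$. For any $\theta^*$, convexity gives $\frac d{dt}\frac12\|\theta-\theta^*\|^2\le\mathcal L(\theta^*)-\mathcal L(\theta)$. Integrating, and using that the loss decreases, we obtain
$$\mathcal L(\theta(t))\le\mathcal L(\theta^*)+\frac{\|\theta^*\|^2}{2t}.$$
For $\theta^*=3K^{-1/2}y$, the right side is at most $e^{-3}+9|\mathcal D|/(2\lambda t)$. This is below $1/4$ at $t=22.5|\mathcal D|/\lambda$, and $22.5/\tau_0<6$. ∎

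### A.2 Arbitrary Architectures

**Lemma A.1.** *Let $U$ be uniform on $(0,1)$. Then $N$ is stochastically dominated by a Poisson variable with random mean $8U^{-2/3}$, and $N^*$ by one with random mean $8U^{-2}$.*

*Proof.* By (2),
$$(1-e^{-1})\Pr(N^*\ge j)\le1-\kappa'(e^{-1/j})\le\frac1{2\sqrt j}.$$
Hence $\Pr(N^*\ge j)\le0.8j^{-1/2}$. For $j\ge4$ it follows that $\Pr(N\ge j)\le\Pr(N^*\ge j-1)/j\le j^{-3/2}$.

Let $\Lambda=8U^{-1/\alpha}$ with $\alpha\in\{1/2,3/2\}$, and let $\Gamma_j$ be an independent sum of $j$ independent standard exponentials. Then $\Pr(\mathrm{Poi}(\Lambda)\ge j)=\Pr(\Gamma_j\le\Lambda)$. For $j\ge4$, Markov's inequality bounds this below by
$$\Pr(\Gamma_j\le2j)\Pr(\Lambda\ge2j)\ge\tfrac12(4/j)^\alpha\ge j^{-\alpha}.$$
For $1\le j\le3$ it is at least $1-j/8$, since $\Lambda\ge8$. This suffices because $\Pr(N\ge1)<0.7$, $\Pr(N\ge2)<0.2$ and $\Pr(N^*\ge1)=1/2$. ∎

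#### The cost of a random set

For random subsets of $[n]$, say that $S'$ *dominates* $S$ if they can be coupled with $S\subseteq S'$. Given a random vector $w\in[0,\infty)^n$, let $\Pi(w)$ include each $i$ with probability $1-e^{-w_i}$, independently conditional on $w$. Write $|w|=\sum_iw_i$.

A set has *cost at most $B$* if it is dominated by some $\Pi(w)$ with $\mathbb E|w|\le B$. Cost bounds average under mixtures and add under independent unions.

A Poisson number of independent points, with mean number $\lambda$ and common law $\nu$, forms the set $\Pi(\lambda\nu)$. Keeping only the first point, if there is one, gives the following fact.

**(a)** A set that is a random singleton with probability $q<1$, and empty otherwise, has cost at most $\log\frac1{1-q}$.

Call $X$ *admissible* if it is a mixture of a random singleton, with some probability $q$, and a set $Y$ of cost at most $48$. Mixtures of admissible sets are admissible. Write $X^{[R]}$ for the union of $R$ independent copies of $X$, with $R$ independent of the copies. Splitting a Poisson number of copies into the two types gives a second fact.

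**(b)** For admissible $X$, the set $X^{[\mathrm{Poi}(\lambda)]}$ has cost at most $\lambda(q+48(1-q))$.

Applying Lemma A.1 directly at every layer would multiply the cost by a constant each time. The next lemma avoids this loss.

**Lemma A.2.** *If $X$ is admissible, then $X^{[N]}$ has cost at most $48$.*

*Proof.* Suppose $q\ge47/48$. Since $\mathbb E[8U^{-2/3}]=24$, Lemma A.1 and (b) bound the cost by $24(q+48(1-q))\le48$.

Suppose $q<47/48$. By convexity, $\log\frac1{1-q}\le4q$. The set $X$ is dominated by the independent union of $Y$ and a set as in (a), so it has cost at most $48+4q$. Split $X^{[N]}$ according to three events.

- The event $N\ge2$ contributes at most $\mathbb E[N\mathbf 1_{N\ge2}](48+4q)=24+2q$.
- The event that $N=1$ and the copy has type $Y$ has probability $(1-q)/2$. It contributes at most $24(1-q)$.
- On the remaining event, the set is a singleton with conditional probability $(q/2)/(1/\pi+q/2)$, and is otherwise empty. By (a), this contributes at most $\log(1+\pi q/2)\le2q$.

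The total is at most $48-20q$. ∎

#### Proof of Lemma 4.1

*Step 1: representation.* Say that $S$ *represents* a function on $\mathcal X^2$ if the function is a non-negative multiple of
$$G_S(x,x')=\Pr(e_i=e'_i\text{ for all }i\in S).$$
Non-negative sums of functions correspond to mixtures of sets. Products correspond to independent unions. We prove two claims by induction along the network, for every pair of nodes of depth at most $l$.

1. The covariance $\Sigma$ is represented by an admissible set.
2. The kernel $\Theta$ is represented by a set that is dominated by a mixture of independent unions
$$X_0\cup X_1^{[N^*]}\cup\dots\cup X_l^{[N^*]},\qquad X_j\text{ admissible}.\tag{3}$$

Embeddings at positions $i,j$ give $\{i\}$ if $i=j$. They give the zero function otherwise, because different positions use different tokens. Zero functions and biases are represented by the empty set. Sum nodes and linear nodes only form mixtures.

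Consider two ReLU nodes with the same matrix and inputs $h,h'$. By induction, $\gamma$ is constant on $\mathcal X^2$, and $\Sigma_{hh'}/\gamma=\rho\,G_X$ with $X$ admissible. The Cauchy–Schwarz inequality at $x=x'$ gives $0\le\rho\le1$.

The function $\kappa(\rho G_X)$ is represented by $X^{[N_\rho]}$, where $\Pr(N_\rho=j)$ is proportional to $\rho^j\Pr(N=j)$. As $\rho^j$ is non-increasing, $N$ stochastically dominates $N_\rho$. By Lemma A.2, $X^{[N_\rho]}$ has cost at most $48$, which proves claim 1.

In the same way, $\kappa'(\rho G_X)$ is represented by a set dominated by $X^{[N^*]}$. The recursion for $\Theta$ thus adds at most one term to (3). This proves claim 2. At the output, it gives $K=G_S$.

*Step 2: Poisson domination.* It suffices to prove the covering bound for one union (3) with $l=L$. After splitting the mixture that defines $X_0$, we may assume that $X_0$ is dominated by $\{i_0\}\cup\Pi(w^0)$, with $i_0$ fixed and $\mathbb E|w^0|\le48$.

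By Lemma A.1 and (b), each other term is dominated by an independent $\Pi(w^j)$ with $\mathbb E[\,|w^j|\mid U_j]\le384U_j^{-2}$, where $U_j$ is uniform. The union is therefore dominated by $\{i_0\}\cup\Pi(w)$, where $w=\sum_{j=0}^Lw^j$.

The function $\min\{1,\cdot\}$ is concave and subadditive, and $\mathbb E\min\{1,aU^{-2}\}\le2\sqrt a$. Hence, for every $B>0$,
$$\mathbb E\min\{1,|w|/B\}\le\frac{48}B+\frac{40L}{\sqrt B}.\tag{4}$$

*Step 3: covering.* For $u\ge0$ and $k\ge2$,
$$(1-e^{-u})^{k-1}\le\min\{1,2u/\log k\}.\tag{5}$$
Only the case $u<\frac12\log k$ needs proof. There the left side is at most $ue^{-(k-2)/\sqrt k}$, and
$$e^{-(k-2)/\sqrt k}\log k\le e^{\sqrt2}\sqrt k\,e^{-\sqrt k}\le e^{\sqrt2-1}<2.$$

Fix $w$ and $A$, and choose $k-1$ elements of $A\setminus\{i_0\}$. By concavity and monotonicity of $\log(1-e^{-u})$, the probability that $\Pi(w)$ contains all of them is at most $(1-e^{-u})^{k-1}$, where $u=\sum_{i\in A}w_i/(k-1)$.

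The average of $u$ over $A$ is at most $2|w|/n$. Apply (5), Jensen's inequality, and (4) with $B=\frac14n\log k$. Since $n\log k>1$ and $L\ge1$,
$$\Pr(A\subseteq S)\le\frac{192}{n\log k}+\frac{80L}{\sqrt{n\log k}}\le\frac{272L}{\sqrt{n\log k}}.\qquad∎$$

#### Proof of Theorem 4.2

By Lemma 4.1, some fixed $k$-element set $A$ satisfies
$$\lambda:=\Pr(A\subseteq S)\le\min\{1,272L/\sqrt{n\log k}\}.$$
Fix $x\in\mathcal D_A$ and a value of $S$. Sum the labels of the instances in $\mathcal D_A$ that agree with $x$ on $S$. If $A\subseteq S$, the sum is $y_x$. Otherwise, switching the token at a position in $A\setminus S$ pairs off opposite labels, and the sum is zero. Averaging over $S$ gives $Ky=\lambda y$, and Lemma 3.1 applies. ∎

### A.3 CNN Model

We first show that the coefficient bound in (2) survives composition, with a constant independent of depth. Write $f\sqsupseteq\tilde f$ if $f-\tilde f$ has non-negative coefficients.

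**Lemma A.3.** *For every $l\ge0$ and every odd $p\ge10^4l^2$, we have $[z^p]\kappa'(\kappa_l(z))\ge cp^{-3/2}$.*

*Proof.* The case $l=0$ is (2). For $l\ge1$, put
$$\psi=\kappa_l,\qquad Q=24(p+1),\qquad V=\sum_{0\le j<Q}\psi^j.$$
Since $\psi(0)\ge1/\pi$, we have $\psi^{j+1}\sqsupseteq\psi^j/\pi$. Odd powers of $\psi$ therefore control even powers, and (2) gives
$$\kappa'(\psi)\sqsupseteq cQ^{-3/2}\sum_{0\le j<2Q}\psi^j\sqsupseteq cQ^{-5/2}V^2.$$
It suffices to prove that $[z^p]V^2\ge(p+1)/8$.

Define
$$T=\frac{1-\kappa}{1-z},\qquad R=\frac{1-T}{1-z}=\frac{\kappa-z}{(1-z)^2},\qquad\Delta=\frac1{1-\kappa}-\frac1{1-z}=\frac RT.$$
The coefficients of $T$ are $\Pr(N>j)$, and they sum to $\mathbb EN=1$. So $R$ also has non-negative coefficients.

Let $T_0=T(0)=1-1/\pi>1/2$. Expanding $1/T$ geometrically in $T-T_0$ shows that the coefficients of $\Delta$ are bounded in absolute value by those of $\widehat\Delta=R/(2T_0-T)$. On $[0,1)$ we have $2T_0-T\ge1-2/\pi>1/3$. Integrating the first inequality in (2) gives $\kappa(z)-z\le\frac13(1-z)^{3/2}$. Therefore
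$$\widehat\Delta(z)\le(1-z)^{-1/2}\qquad(0\le z<1).\tag{6}$$

Telescoping gives $\frac1{1-\psi}=\frac1{1-z}+\sum_{i<l}\Delta(\kappa_i)$. Since $V=(1-\psi^Q)/(1-\psi)$, it follows that
$$V\sqsupseteq\frac1{1-z}-E,\qquad E=\sum_{i<l}\widehat\Delta(\kappa_i)+\frac{\psi^Q}{1-\psi}.\tag{7}$$
The series $E$ has non-negative coefficients.

We evaluate $E$ at $z_*=p/(p+1)$. Let $t_i=(1-\kappa_i(z_*))^{-1/2}$, so that $t_0=\sqrt{p+1}$. By (6), $t_{i+1}^2\le t_i^2+t_i$, and hence $t_{i+1}\le t_i+1/2$. As $l\le t_0/100$, we have $t_i\le2t_0$ for all $i\le l$. Thus
$$E(z_*)\le2lt_0+t_l^2e^{-Q/t_l^2}\le(0.02+4e^{-6})(p+1)\le0.03(p+1).$$

Since $z_*^p\ge1/e$, the coefficients of $E$ of degree at most $p$ sum to less than $(p+1)/8$. Fewer than $(p+1)/4$ of them exceed $1/2$. By (7), at least $(p+1)/2$ indices $j\in\{0,\dots,p\}$ have both $[z^j]V\ge1/2$ and $[z^{p-j}]V\ge1/2$. All coefficients of $V$ are non-negative, so $[z^p]V^2\ge(p+1)/8$. ∎

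The next lemma uses a Blaschke product with prescribed real zeros, a classical device in Müntz approximation (Borwein and Erdélyi, 1995).

**Lemma A.4.** *Let $1\le k\le n$, and let $M\ge4n\sum_{h=1}^k1/h$ be an integer. There is a power series $F$, supported on odd degrees $p>2M$, such that*

- *$|[z^p]F|\le C\sqrt M\,p^{-3/2}$;*
- *$F(1)=1$, and $F(1-h/n)=0$ for $h=1,\dots,k$;*
- *$|F(1-h/n)|\le e^{-8h}$ for $h=1,\dots,n$.*

*Proof.* Put $\zeta_h=(1-h/n)^2$ and $F(z)=zH(z^2)$, where
$$H(\zeta)=\zeta^M\left(\frac1M\sum_{0\le j<M}\zeta^j\right)^2\prod_{h=1}^k\frac{\zeta-\zeta_h}{1-\zeta_h\zeta}.$$
The support, the zeros and the value at $1$ are immediate. Every factor has modulus at most $1$ on $[0,1]$. So $|F(z)|\le z^{2M}$ there, and $M\ge4n$ gives the last claim.

Let $r=1+1/M$. Then $1-\zeta_hr\ge h/n-1/M\ge h/(2n)$, so $H$ is analytic on $|\zeta|\le r$. The identity
$$\left|\frac{\zeta-\zeta_h}{1-\zeta_h\zeta}\right|^2=1+\frac{(|\zeta|^2-1)(1-\zeta_h^2)}{|1-\zeta_h\zeta|^2}$$
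shows that, on $|\zeta|=r$, this factor has largest modulus at $\zeta=r$. Its value there is
$$1+\frac{(r-1)(1+\zeta_h)}{1-\zeta_hr}\le1+\frac{4n}{hM}.$$
By the choice of $M$, the product of these $k$ bounds is at most $e$.

Also $r^M\le e$, and Parseval's identity bounds the mean modulus of the squared factor on $|\zeta|=r$ by $e^2/M$. Cauchy's formula now gives
$$|[\zeta^j]H|\le\frac{e^4}Mr^{-j}\le\frac{e^4}Me^{-j/(2M)}.$$
For $j\ge M$ and $p=2j+1$, this is at most $C\sqrt M\,p^{-3/2}$, because $u^{3/2}e^{-u/2}$ is bounded. ∎

#### Proof of Lemma 4.3

The matrix $Z=[z(x,x')]$ is a Gram matrix. Write $f[Z]$ for the entry-wise application of $f$. By the Schur product theorem, $f[Z]\succeq0$ whenever $f$ has non-negative, summable coefficients.

Take $F$ from Lemma A.4. Every degree $p$ in its support is odd and satisfies $p>2M\ge10^4l^2$. Lemma A.3 therefore gives $\kappa'\circ\kappa_l\sqsupseteq cF/\sqrt M$, and so
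$$(\kappa'\circ\kappa_l)[Z]\succeq\frac c{\sqrt M}F[Z].$$

The matrix $F[Z]$ has unit diagonal. If $k=n$, it is the identity. Otherwise $m<2^{k+1}$, and each off-diagonal entry has modulus at most $e^{-8(k+1)}\le1/(2m)$. In both cases, Gershgorin's theorem gives $F[Z]\succeq I/2$. ∎

#### Proof of Theorem 4.4

Set
$$M=\max\left\{\left\lceil4n\sum_{h=1}^k\frac1h\right\rceil,\ 10^4L^2\right\}\le C\max\{n\log k,L^2\}.$$
For $1\le l\le L$, let $B_l=(\kappa'\circ\kappa_{l-1})[Z]$. Lemma 4.3 gives $B_l\succeq\delta I$ with $\delta=c/\sqrt M$. We may take $c\le1$, so that $\delta L\le1/2$.

The matrix $B_l$ has diagonal $1$, and $\Theta_l$ has diagonal $l+1$. Let $\beta_l\ge0$ be the smallest eigenvalue of $\Theta_l$, and let $\odot$ denote the entry-wise product. By (1) and the Schur product theorem,
$$\Theta_{l+1}\succeq(B_l-\delta I)\odot\Theta_l+\delta(l+1)I\succeq\big((1-\delta)\beta_l+\delta(l+1)\big)I.$$
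Iterating gives
$$\beta_{L+1}\ge\delta(1-\delta)^L\sum_{l=1}^L(l+1)\ge\frac{\delta L(L+3)}4.$$
Hence $K=\Theta_{L+1}/(L+2)\succeq(\delta L/4)I$. The bound on $M$ gives the stated eigenvalue bound, and Lemma 3.1 gives the slowdown. ∎

## Appendix B. Other Activation Functions

*Proof of Proposition 5.1.* Each of the three activations is smooth, grows at most linearly, and has bounded derivatives of every positive order. For centered jointly Gaussian $X,X'$ with fixed variances and covariance $t$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E[\phi^{(j)}(X)\phi^{(j)}(X')]=\mathbb E[\phi^{(j+1)}(X)\phi^{(j+1)}(X')].$$
By dominated convergence, these derivatives extend continuously to the endpoints of the range of $t$.

For the stacked CNN, the NTK recursion starts from $\Sigma_1=z$ and $\Theta_1=2z$. It continues with
$$\Sigma_{l+1}=\mathbb E[\phi(X)\phi(X')],\qquad\Theta_{l+1}=\Sigma_{l+1}+\mathbb E[\phi'(X)\phi'(X')]\,\Theta_l,$$
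where $X,X'$ have covariance $\Sigma_l(z)$ and variance $\Sigma_l(1)$. Thus $K=f(z)$ for a function $f\in C^\infty[0,1]$ that depends only on $\phi$ and $L$.

On a negation corpus of size $2^k$, each instance has $\binom kh$ instances at Hamming distance $h$, and their labels differ from its own by the factor $(-1)^h$. Hence $Ky=\lambda y$, where
$$\lambda=\sum_{h=0}^k(-1)^h\binom khf(1-h/n)\le n^{-k}\max_{[0,1]}|f^{(k)}|.$$
The inequality is the mean value theorem for a $k$-th finite difference. Lemma 3.1 completes the proof. ∎
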